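# Gradient Descent for a Diffusion Coefficient Saturates at Smoothness 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact convergence rate of gradient descent (GD) for recovering the coefficient $a$ in $-(aU')'=f$, $U(0)=U(1)=0$, from $n$ noisy values of $U$ at random points. Abhishake, Mücke and Helin give this problem as the example for their theory of non-linear inverse learning, which predicts the reconstruction rate $n^{-2/9}$ under a source condition of order $1/2$. We show that the example violates their range invariance hypothesis and that the predicted rate fails. For every positive $C^1$ load and every true coefficient, GD profits from source conditions up to order $1/4$ and no further. At any higher order, and for an open dense set of small source elements, the error at the best stopping time is of exact order $n^{-1/7}$. Tikhonov regularization does attain $n^{-2/9}$ at order $1/2$. With deterministic noise, the exact rate of GD is $\delta^{1/3}$ instead of $\delta^{1/2}$. If the flux vanishes to order $k$, the threshold $1/4$ becomes $3/(4k+8)$.

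## 1 Introduction

Recovering a coefficient of a differential equation from measurements of its solution is a basic non-linear inverse problem. In statistical inverse learning the measurements are taken at random points,
$$Y=A(a^\dagger)(X)+\epsilon ,$$
and one asks how fast an algorithm approaches $a^\dagger$ as the sample size $n$ grows. For linear $A$, early-stopped GD attains the minimax rate $n^{-r/(2r+1+\nu)}$ for every $r>0$ [2]. Here $r$ is the order of the source condition and $\nu$ is the exponent of the effective dimension.

For non-linear $A$, Tikhonov regularization is analyzed in [12]. Abhishake, Mücke and Helin [1] treat GD and obtain the linear rate with $r$ replaced by $\min\{r,1/2\}$. They assume the two conditions of Hanke, Neubauer and Scherzer [5], the *tangential cone condition* and *range invariance*, and they remark that GD appears to saturate at $r=1/2$. Their one example, stated to satisfy both conditions, is the identification of a diffusion coefficient on an interval with homogeneous Dirichlet conditions.

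In the deterministic setting GD is called the Landweber iteration. Range invariance underlies the classical rates for it and its variants [5, 6, 8], as well as the recent ones [4, 7]. It is not needed for Tikhonov regularization [3] or for a damped iteration [13]. It is commonly said that the plain iteration needs more than a source condition [9, Section 3.2.4]. However, we know of no earlier lower bound showing a loss below order $1/2$ in a concrete problem that satisfies the cone condition.

**Contribution.** We prove such a bound for the example of [1], together with a matching upper bound. The boundary conditions force the state $U$ to have a critical point. This point moves when the coefficient changes, which destroys range invariance. If the flux has a zero of order $k$ there, GD exploits source conditions exactly up to the order
$$r_*=\frac{3}{4k+8}.$$
Every positive $C^1$ load has $k=1$, and so $r_*=1/4$.

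The lower bound concerns one fixed problem and one fixed initial guess, and it holds with probability tending to one. It applies to every true coefficient and to a generic nearby initial guess in the source set. It covers all stopping rules, including those that know $a^\dagger$.

**Organization.** Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in Appendices A–D.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(0,1)$. Those of $\mathcal H_1=H^1(0,1)$ are $\langle g,h\rangle=(g,h)+(g',h')$ and $\|\cdot\|$. We put $\mathcal H_2=H^2\cap H_0^1$, and $\mathcal B_d$ is the closed ball of radius $d$ about $a^\dagger$ in $\mathcal H_1$. The symbols $\lesssim,\gtrsim,\simeq$ hide positive constants that do not depend on $n$, $t$ or $\delta$. "With high probability" means with probability tending to one as $n\to\infty$.

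## 2 Learning a Diffusion Coefficient

### 2.1 Setting

**Forward problem.** Fix a load $f\in L^2(0,1)$ and $\underline a>0$. For $a\in\mathcal D(A)=\{a\in\mathcal H_1:a\ge\underline a\}$, let $A(a)=U_a\in\mathcal H_2$ solve
$$-(aU_a')'=f\ \text{ on }(0,1),\qquad U_a(0)=U_a(1)=0 .$$
Put $U^\dagger=A(a^\dagger)$, and let $q=-a^\dagger (U^\dagger)'$ be the true flux. Then $q'=f$ and $\int_0^1q/a^\dagger=0$, so $q$ has a zero.

**Assumption 1 (True solution).** We have $a^\dagger\in\mathcal H_1$ and $\min a^\dagger>\underline a$. Moreover,
$$q(s)=(s-s_0)^k\,p(s)$$
for some $s_0\in(0,1)$, some odd $k\ge1$, and some $p\in\mathcal H_1$ with $\min p>0$.

If $f\in C^1[0,1]$ is positive, this factorization holds with $k=1$ for *every* $a^\dagger$. Indeed, $q$ is then strictly increasing, and $p(s)=\int_0^1f(s_0+y(s-s_0))\,dy$. Any odd $k$ is realized by $a^\dagger\equiv1$ and $f(s)=k(s-\frac12)^{k-1}$.

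**Assumption 2 (Design and noise).** We observe $Y_j=U^\dagger(X_j)+\epsilon_j$ for $j=1,\dots,n$. The $X_j$ are i.i.d. uniform on $(0,1)$. The $\epsilon_j$ are i.i.d., centered and independent of the design, with variance $\sigma^2>0$ and a finite fourth moment.

### 2.2 Linearization and Tangent Operator

Let $B=A'(a^\dagger):\mathcal H_1\to L^2$, and let $T=B^*B$ be the operator that [1] associates with the tangent kernel. The covariance operator of $\mathcal H_2$ has eigenvalues of order $i^{-4}$, so the effective dimension assumption of [1] holds with $\nu=1/4$.

The two non-linearity conditions of [1, 5] require, for $a,\tilde a\in\mathcal B_d$,
$$\|A(\tilde a)-A(a)-A'(a)(\tilde a-a)\|_2\le\alpha\|A(\tilde a)-A(a)\|_2,\qquad\alpha<\tfrac12,\tag{TC}$$
$$A'(a)=R_aB,\qquad\|R_a-I\|_{L^2\to L^2}\le C_R\|a-a^\dagger\|.\tag{RI}$$

**Proposition 1.** *Under Assumption 1, the following hold for small $d>0$.*

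*(i) The map $A:\mathcal B_d\to\mathcal H_2$ is analytic, $B$ is injective, and (TC) holds with $\alpha\lesssim\|\tilde a-a\|$.*

*(ii) If $a\in\mathcal B_d$ and $U_a'(s_0)\ne0$, then no bounded operator $R_a$ satisfies $A'(a)=R_aB$. Such coefficients exist arbitrarily close to $a^\dagger$.*

The cone condition in (i) is due to [5]. We include its short proof.

### 2.3 Gradient Descent

Let $\widehat{\mathcal E}(a)=\frac1n\sum_j(A(a)(X_j)-Y_j)^2$. Starting from $a_1$, the algorithm of [1] is
$$a_{t+1}=a_t-\tfrac\eta2\nabla\widehat{\mathcal E}(a_t),\tag{1}$$
with the gradient taken in $\mathcal H_1$. The iteration ends if an iterate leaves $\mathcal D(A)$. The symbol $\inf_t$ ranges over all iterates that are produced.

**Assumption 3 (Step size).** The step size is fixed, and $0<\eta\le1/\|T\|$.

This follows from the step size condition of [1]. For statements about arbitrarily late iterates we also require $\eta\le\eta_0$. The constant $\eta_0$ depends only on $\underline a$, $\|q\|_\infty$ and $\sigma$, and it makes the empirical risk non-increasing (Lemma A.5).

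## 3 Main Results

**Assumption 4 (Source condition).** For some $r>0$, we have $a_1-a^\dagger=T^rg$ with $\|g\|<D$.

The radius $D>0$ depends only on $f,a^\dagger,\underline a,\eta$ and $r$. It is fixed in Proposition B.2. Set
$$r_*=\frac3{4k+8},\qquad\rho=\min\{r,r_*\},\qquad T_n=n^{1/(2\rho+5/4)}.$$
As in [1], errors are measured by $\|T^u(\cdot)\|$. The choice $u=0$ gives the reconstruction error. By (TC), the choice $u=1/2$ is equivalent on $\mathcal B_d$ to the prediction error $\|A(a)-U^\dagger\|_2$.

### 3.1 Random Design

**Theorem 2 (Upper bound).** *Let Assumptions 1–4 hold and let $\kappa>0$. With high probability,*
$$\|T^u(a_t-a^\dagger)\|\lesssim t^{-\rho-u}\qquad\text{for all }t\le\kappa T_n\text{ and }u\in\{0,\tfrac12\}.$$

For $r\le r_*$ these are the rates of [1], although (RI) fails. The next theorem shows that they cannot be extended to any larger $r$.

**Theorem 3 (Saturation).** *Let Assumptions 1–4 hold with $r\ge r_*$. There is an open dense subset $\mathcal G$ of the ball $\{\|g\|<D\}$, independent of $n$ and of the noise law, such that every $g\in\mathcal G$ has the following properties.*

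*(a) For every $\kappa>0$, with high probability,*
$$\|T^u(a_t-a^\dagger)\|\simeq t^{-r_*-u}\qquad\text{for all }t\le\kappa T_n\text{ and }u\in\{0,\tfrac12\}.$$

*(b) If $\eta\le\eta_0$, then with high probability*
$$\inf_t\|a_t-a^\dagger\|\simeq n^{-3/(5k+16)}.$$

*The constants may depend on $g$.*

Since $\mathcal G$ is open and non-empty, it contains finite linear combinations of eigenvectors of $T$. The corresponding initial errors satisfy source conditions of all orders.

The loss is caused by the algorithm, as the following comparison shows.

**Proposition 4 (Tikhonov regularization).** *Let Assumptions 1, 2 and 4 hold, and put $\bar r=\min\{r,1/2\}$ and $\lambda=n^{-1/(2\bar r+5/4)}$. Let $\hat a$ minimize $\widehat{\mathcal E}(a)+\lambda\|a-a_1\|^2$ subject to $\|a-a_1\|\le d/2$. With high probability, $\|\hat a-a^\dagger\|\lesssim\lambda^{\bar r}$.*

Taking $k=1$ in these results gives the following.

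**Corollary 5 (Rates for a positive load).** *Let Assumptions 1–4 hold with a positive load $f\in C^1[0,1]$, and let $r\ge1/2$, $g\in\mathcal G$ and $\eta\le\eta_0$. With high probability, the reconstruction errors are as follows.*

| Estimator | Error |
|---|---|
| GD stopped at $t\simeq n^{4/9}$, as prescribed in [1] | $\simeq n^{-1/9}$ |
| GD stopped at $t\simeq n^{4/7}$, or at the best possible time | $\simeq n^{-1/7}$ |
| Tikhonov regularization | $\lesssim n^{-2/9}$ |

### 3.2 Deterministic Noise

Suppose instead that we observe $U^\delta\in L^2$ with $\|U^\delta-U^\dagger\|_2\le\delta$. With $\widehat{\mathcal E}(a)=\|A(a)-U^\delta\|_2^2$, the recursion (1) is the Landweber iteration. Define
$$\operatorname{Err}(\delta)=\sup_{\|U^\delta-U^\dagger\|_2\le\delta}\ \inf_t\|a_t-a^\dagger\| .$$

**Theorem 6 (Landweber iteration).** *Under Assumptions 1, 3 and 4, we have $\operatorname{Err}(\delta)\lesssim\delta^{2\rho/(2\rho+1)}$ as $\delta\to0$. If $r\ge r_*$ and $g\in\mathcal G$, then the following hold.*

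*(a) For exact data, $\|T^u(a_t-a^\dagger)\|\simeq t^{-r_*-u}$ for all $t\ge1$ and $u\in\{0,\frac12\}$.*

*(b) If $\eta\le\eta_0$, then $\operatorname{Err}(\delta)\simeq\delta^{3/(2k+7)}$ as $\delta\to0$. For $k=1$ this is $\delta^{1/3}$.*

**Remark 7 (The mechanism).** The following informal picture guides the proof. Every $y$ in the range of $B^*$ satisfies $y-y''=qW/(a^\dagger)^2$ for some $W\in H^1$. Since $q(s_0)=0$, the linearized iteration conserves the value $(e-e'')(s_0)$ of the error $e$. A source condition of order at least $r_*$ makes this value zero.

In the non-linear iteration the current flux does not vanish at $s_0$, so the value drifts. The increments are summable, and their sum is generically non-zero. The error is therefore left with a fixed curvature at $s_0$. After $t$ steps this curvature persists on an interval of length $\ell\simeq t^{-1/(2k+4)}$, which costs $\ell^{3/2}\simeq t^{-r_*}$ in $H^1$.

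## 4 Discussion of Results

**GD in random design.** Our results do not contradict the abstract GD theorem of [1], which assumes (RI). They show that its conclusion fails for the example given there. For bounded or Gaussian noise the other assumptions of [1] hold in this example, so (RI) cannot be dropped from that theorem. Proposition 4 uses the standard argument for Tikhonov regularization (compare [3, 12]) and serves only as a benchmark.

**Landweber iteration.** The rate $\delta^{1/2}$ is proved under (RI) in [4, 5, 7]. Theorem 6 gives the exact rate for a standard example from [5, 8] where (RI) is unavailable. Since $k$ is arbitrary, it also shows that analyticity, (TC), an injective derivative and source conditions of all orders together imply no Hölder rate with a universal exponent.

Our upper bound follows the simultaneous induction on error and residual used in [5] and [1]. The new input is Lemma A.3, which replaces (RI).

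**Critical points in elliptic inverse problems.** Zeros of the gradient of the state are a familiar obstacle in coefficient identification. Nickl and Paternain [11] show that smooth functions can fail to lie in the range of the adjoint linearization of the Darcy problem. Liu, Chang and Hu [10] obtain minimax rates for linear functionals in that problem, using perturbations concentrated at a critical point of the state. Our test functions $h_\ell$ are of the same kind. Those works concern limits that apply to every estimator. Here the initial error does satisfy the range condition, and the iteration itself destroys it.

**Scope.** We treat full-batch GD in one space dimension. The lower bound over all stopping times concerns the reconstruction error, while the prediction error is determined for $t\lesssim T_n$. The drift in Remark 7 is of second order in $g$, so for very accurate initial guesses the asymptotic rate may set in late.

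## A Preliminaries

### A.1 Notation

Unless stated otherwise, constants in the lemmas and propositions of Appendices A–C depend only on $f,a^\dagger,\underline a,\eta$ and $r$. Put
$$x=s-s_0,\qquad\theta=2r_*=\frac3{2k+4}\le\frac12 .$$
For a coefficient $a$, write $e=a-a^\dagger$ and $w=A(a)-U^\dagger$. For the iterates, write $e_t$ and $w_t$. Define
$$[h]_\vartheta=\|h\|^{1-\vartheta}\|Bh\|_2^{\vartheta},\qquad\|h\|_{(t)}=\|h\|+\sqrt t\,\|Bh\|_2,$$
$$\|h\|_{-1}=\sup_{\|\psi\|\le1}|(h,\psi)|,\qquad|v|_\tau^2=\|v\|_2^2+\tau^{-1}\|v''\|_2^2 .$$
We use that $\mathcal H_1$ is an algebra and that $|h(s)-h(s_0)|\le|x|^{1/2}\|h\|$. We also use the standard spectral bounds
$$\|T^{\vartheta/2}h\|\le[h]_\vartheta\quad(0\le\vartheta\le1),\qquad\|T^\alpha(I-\eta T)^{i-1}\|\le C_\alpha\, i^{-\alpha}\quad(\alpha\ge0,\ i\ge1).$$

**Solution operator.** Let
$$\operatorname{av}_a\phi=\frac{\int_0^1\phi/a}{\int_0^11/a},\qquad G_a\phi(s)=\int_0^s\frac{\phi-\operatorname{av}_a\phi}{a},\qquad\mu(a)=\operatorname{av}_aq .$$
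Then $G_a1=0$, and $G_a(av')=v$ for $v\in H^1_0$. Also $\mu(a^\dagger)=0$, and
$$A(a)=-G_aq,\qquad-aU_a'=q-\mu(a).\tag{A.1}$$
Differentiating the second identity in $a$ gives
$$A'(a)h=-G_a(hU_a')=G_a\big((q-\mu(a))h/a\big).\tag{A.2}$$
Let $\Lambda h=\mu'(a^\dagger)h=-\operatorname{av}_{a^\dagger}(qh/a^\dagger)$. Since $\Lambda q<0$, we have $\Lambda\ne0$. At $a=a^\dagger$, (A.2) yields
$$qh/a^\dagger=a^\dagger(Bh)'-\Lambda h,\tag{A.3}$$
$$v=B\big((a^\dagger)^2v'/q\big)\qquad\text{for }v\in C_c^\infty(0,s_0).\tag{A.4}$$

**Bump functions.** Fix a smooth even $\beta\ge0$, supported in $[-1,1]$ and constant on $[-\frac12,\frac12]$, with $\int\beta=1$. For $0<\ell\le\ell_0=\frac12\min\{s_0,1-s_0\}$, put $\beta_\ell(s)=\ell^{-1}\beta(x/\ell)$. Then $\|\beta_\ell\|\lesssim\ell^{-3/2}$.

**Complex coefficients.** In Lemmas A.1–A.3, functions may be complex-valued and $\mathcal B_d$ may be the complex ball. The products $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are then extended bilinearly, while the norms are the usual Hermitian ones.

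### A.2 Preliminary Results

**Lemma A.1.** *For small $d>0$, the map $A$ is holomorphic into $\mathcal H_2$, with bounded first and second derivatives on $\mathcal B_d$. For $a,\tilde a\in\mathcal B_d$, $\phi,\omega\in\mathcal H_1$ and $v\in H_0^1$,*
$$\|G_a\phi\|_\infty\lesssim\|\phi\|_{L^1},\qquad\|(G_a\phi)''\|_2\lesssim\|\phi\|,\tag{A.5}$$
$$\|G_a\phi\|_2\lesssim\|\phi\|_{-1},\qquad\|G_a(\omega v')\|_2\lesssim\|\omega\|\|v\|_2,\tag{A.6}$$
$$\|A(\tilde a)-A(a)-A'(a)(\tilde a-a)\|_2\lesssim\|\tilde a-a\|\,\|A(\tilde a)-A(a)\|_2 .\tag{A.7}$$
*In particular, $\|w\|_2\simeq\|Be\|_2$ and $\|w-Be\|_2\lesssim\|e\|\|Be\|_2$.*

*Proof.* Choose $d$ so that $\operatorname{Re}a>\underline a$ on $\mathcal B_{2d}$. On that ball $\|1/a\|\lesssim1$ and $|\int1/a|\gtrsim1$. Thus $A$ is holomorphic and bounded there, and Cauchy's estimates bound its derivatives on $\mathcal B_d$. The bounds (A.5) follow from the definition of $G_a$.

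For $y\in L^2$ and $W(s)=\int_s^1y$, we have $(G_a\phi,y)=(\phi-\operatorname{av}_a\phi,\,W/a)$. Since $|\operatorname{av}_a\phi|\lesssim\|\phi\|_{-1}$ and $\|W/a\|\lesssim\|y\|_2$, the first bound in (A.6) follows. Integration by parts gives $\|\omega v'\|_{-1}\lesssim\|\omega\|\|v\|_2$, and hence the second.

The function $\tilde aU_{\tilde a}'-aU_a'$ is constant, so $U_{\tilde a}-U_a=-G_a((\tilde a-a)U_{\tilde a}')$. By (A.2), the remainder in (A.7) equals $-G_a((\tilde a-a)(U_{\tilde a}-U_a)')$, and (A.6) applies. The last assertions follow after decreasing $d$. ∎

**Lemma A.2 (Interpolation at the critical point).** *The operator $B$ is injective, and*
$$|\Lambda h|\lesssim[h]_{1-\theta},\qquad\|h\|_{-1}\lesssim[h]_\theta .$$

*Proof.* Put $v=Bh$, $\tilde h=h/a^\dagger$ and $M_\ell=\|h\|+\ell^{-k-2}\|v\|_2$. Integrate (A.3) against $\beta_\ell/p$. Since $x^k\beta_\ell$ is odd in $x$,
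$$\Lambda h\int\frac{\beta_\ell}p=-\int v\Big(\frac{a^\dagger\beta_\ell}p\Big)'-\int x^k\beta_\ell\,\big(\tilde h-\tilde h(s_0)\big).$$
As $\int\beta_\ell/p\gtrsim1$, we obtain
$$|\Lambda h|\lesssim\ell^{-3/2}\|v\|_2+\ell^{k+1/2}\|h\|=\ell^{k+1/2}M_\ell .\tag{A.8}$$

Next take a smooth even $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, with $\int\chi=0$. Put $\chi_\ell=\chi(x/\ell)$ and let $\|\psi\|\le1$. Subtracting $(h\psi)(s_0)$ from $h\psi$ shows that
$$\Big|\int h\psi\chi_\ell\Big|\lesssim\ell^{3/2}\|h\|.$$
With $\omega=a^\dagger\psi/p$ and $\Xi_\ell=(1-\chi_\ell)x^{-k}$, identity (A.3) gives
$$\int h\psi(1-\chi_\ell)=-\int v\,(a^\dagger\omega\,\Xi_\ell)'-\Lambda h\int\omega\,\Xi_\ell .$$
Here $\|\Xi_\ell\|\lesssim\ell^{-k-1/2}$. Moreover, $|\int\omega\,\Xi_\ell|\lesssim\ell^{1-k}$. For $k\ge3$ this follows by taking absolute values. For $k=1$, oddness gives $|\int\Xi_\ell|\lesssim1$, and $|(\omega-\omega(s_0))\Xi_\ell|\lesssim|x|^{-1/2}$ is integrable. Together with (A.8), these bounds give
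$$\|h\|_{-1}\lesssim\ell^{3/2}M_\ell .\tag{A.9}$$

If $v=0$, letting $\ell\to0$ shows that $h=0$. Otherwise choose $\ell=\ell_0\big(\|v\|_2/(\|B\|\|h\|)\big)^{1/(k+2)}$. Then $M_\ell\lesssim\|h\|$, and (A.8) and (A.9) give the claims, because $\frac{3/2}{k+2}=\theta$ and $\frac{k+1/2}{k+2}=1-\theta$. ∎

**Lemma A.3 (Substitute for range invariance).** *For $a\in\mathcal B_d$ and $h\in\mathcal H_1$,*
$$|\mu(a)|\lesssim[e]_{1-\theta},\qquad\|(A'(a)-B)h\|_2\lesssim\|e\|\|Bh\|_2+[e]_{1-\theta}[h]_\theta .$$

*Proof.* By $\int q/a^\dagger=0$ and (A.3),
$$\mu(a)\int\frac1a=-\int\frac{qe}{aa^\dagger}=\int\frac{\Lambda e-a^\dagger(Be)'}a .$$
Integration by parts and Lemma A.2 give $|\mu(a)|\lesssim|\Lambda e|+\|Be\|_2\lesssim[e]_{1-\theta}$.

Let $v=Bh=G_a(av')$. By (A.2), (A.3) and $G_a1=0$,
$$A'(a)h-Bh=G_a\Big(\Big(\frac{(a^\dagger)^2}a-a\Big)v'\Big)+\Lambda h\;G_a\Big(\frac ea\Big)-\mu(a)\,G_a\Big(\frac ha\Big).$$
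By (A.6) and Lemma A.2, the $L^2$ norms of the three terms are bounded by multiples of $[e]_\vartheta[h]_{1-\vartheta}$ with $\vartheta=0,\ \theta,\ 1-\theta$, respectively. This product is monotone in $\vartheta$, and $0\le\theta\le1-\theta$. The middle bound is therefore at most the sum of the other two. ∎

Put $\omega^\dagger=(a^\dagger)^2/p$, and define
$$h_\ell=\omega^\dagger\beta_\ell,\qquad\gamma_a(s)=\frac{\omega^\dagger(s_0)}{a(s_0)^2}\left(\mathbf 1_{\{s>s_0\}}-\frac{\int_0^s1/a}{\int_0^11/a}\right).$$

**Lemma A.4 (Test functions).** *We have $\|h_\ell\|\lesssim\ell^{-3/2}$ and $\|Bh_\ell\|_2\lesssim\ell^{k+1/2}$. For $a\in\mathcal B_d$,*
$$\|A'(a)h_\ell+\mu(a)\gamma_a\|_2\lesssim\ell^{1/2},\tag{A.10}$$
$$|A'(a)h_\ell|_\tau\lesssim\ell^{k+1/2}+|\mu(a)|\qquad\text{if }\tau\ge\ell^{-4}.\tag{A.11}$$
*If $r\ge r_*$, then $\langle T^rg,h_\ell\rangle\to0$ as $\ell\to0$, for every $g\in\mathcal H_1$.*

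*Proof.* The bound on $\|h_\ell\|$ follows from that on $\|\beta_\ell\|$. By oddness, $v_\ell(s)=\int_0^sx^k\beta_\ell$ is supported in $|x|\le\ell$. It satisfies $\|v_\ell\|_2\lesssim\ell^{k+1/2}$ and $\|v_\ell'\|\lesssim\ell^{k-3/2}$. Since $qh_\ell=(a^\dagger)^2v_\ell'$,
$$A'(a)h_\ell=G_a\big((a^\dagger)^2v_\ell'/a\big)-\mu(a)G_a(h_\ell/a).$$
In particular $Bh_\ell=v_\ell$. Now (A.11) follows from (A.5), (A.6) and $\|h_\ell\|_{L^1}\lesssim1$.

The primitive $\int_0^sh_\ell/a^2$ is bounded. It vanishes for $x<-\ell$ and equals $\omega^\dagger(s_0)/a(s_0)^2+O(\ell^{1/2})$ for $x>\ell$. Hence $\|G_a(h_\ell/a)-\gamma_a\|_2\lesssim\ell^{1/2}$, which gives (A.10).

Finally, $\|T^{r_*}h_\ell\|\le[h_\ell]_\theta\lesssim\ell^{-3/2+(k+2)\theta}=1$, while $\|T^{1/2}T^{r_*}h_\ell\|\lesssim\|Bh_\ell\|_2\to0$. The range of $T^{1/2}$ is dense, so $T^{r_*}h_\ell\to0$ weakly. Pairing with $T^{r-r_*}g$ proves the last claim. ∎

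*Proof of Proposition 1.* Part (i) is contained in Lemmas A.1 and A.2. By (A.1), $U_a'(s_0)\ne0$ is equivalent to $\mu(a)\neq0$. In that case $Bh_\ell\to0$ but $A'(a)h_\ell\to-\mu(a)\gamma_a\ne0$ in $L^2$, so no bounded $R_a$ exists. Since $\mu'(a^\dagger)=\Lambda\ne0$, such $a$ lie arbitrarily close to $a^\dagger$. ∎

**Lemma A.5 (Descent).** *Let $\bar\epsilon=\frac1n\sum_j|\epsilon_j|$ in the random model and $\bar\epsilon=\delta$ in the deterministic one. There is $L>0$, depending only on $\underline a$ and $\|q\|_\infty$, such that $\widehat{\mathcal E}(a_{t+1})\le\widehat{\mathcal E}(a_t)$ whenever $a_t,a_{t+1}\in\mathcal D(A)$ and $\eta L(1+\bar\epsilon)\le1$.*

*Proof.* For every $a\in\mathcal D(A)$, we have $\|G_a\phi\|_\infty\le\|(G_a\phi)'\|_\infty\le2\|\phi\|_\infty/\underline a$. Differentiating (A.1) twice gives $A''(a)[h,h]=-2G_a(h\,(A'(a)h)')$. With (A.1) and (A.2), it follows that
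$$\|A^{(j)}(a)[h,\dots,h]\|_\infty\le j!\,(2/\underline a)^{j+1}\|q\|_\infty\|h\|_\infty^j,\qquad j=0,1,2 .$$
Hence $\frac12\widehat{\mathcal E}''(a)[h,h]\le L(1+\bar\epsilon)\|h\|^2$ throughout the convex set $\mathcal D(A)$. Taylor's formula on the segment from $a_t$ to $a_{t+1}$ proves the claim. ∎

We set $\eta_0=1/(L(2+\sigma))$, with $\sigma=0$ in the deterministic model. For $\eta\le\eta_0$, the lemma applies with high probability in the random model, and for all $\delta\le1$ in the deterministic one.

## B Proofs of the Upper Bounds

### B.1 An A Priori Estimate

We treat the two noise models together. In the random model, put
$$b(v,\tilde v)=\frac1n\sum_jv(X_j)\tilde v(X_j),\qquad\xi(v)=\frac1n\sum_j\epsilon_jv(X_j).$$
In the deterministic model, put $b(v,\tilde v)=(v,\tilde v)$ and $\xi(v)=(U^\delta-U^\dagger,v)$. In both cases
$$\mathcal R(a):=\widehat{\mathcal E}(a)-\widehat{\mathcal E}(a^\dagger)=b(w,w)-2\xi(w),$$
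and (1) reads
$$\langle e_{j+1}-e_j,h\rangle=-\eta\big[b(w_j,A'(a_j)h)-\xi(A'(a_j)h)\big].\tag{B.1}$$

**Definition B.1.** Let $\tau\in\mathbb N$, $K\ge1$ and $\zeta=K\tau^{-\rho-1/2}$. The data are *$(\tau,K)$-admissible* if, for all $v,\tilde v\in\mathcal H_2$,
$$|b(v,\tilde v)-(v,\tilde v)|\le\tau^{-\rho}|v|_\tau|\tilde v|_\tau,\qquad|\xi(v)|\le\zeta|v|_\tau .$$

Define $\psi\in\mathcal H_1$ by $\langle\psi,h\rangle=\xi(Bh)$. The linear response to the noise is
$$z_t=S_t\psi,\qquad S_t=\eta\sum_{i=0}^{t-2}(I-\eta T)^i .$$

**Proposition B.2.** *There are $D,C_1>0$ with the following property. For every $K\ge1$ there is $\tau_0$ such that, if $\tau\ge\tau_0$, the data are $(\tau,K)$-admissible and $\|g\|<D$, then for all $t\le\tau$,*
$$a_t\in\mathcal B_d,\qquad\|e_t-z_t\|_{(t)}\le2C_1Dt^{-\rho},\qquad\|z_t\|_{(t)}\le C_1\zeta\sqrt t .$$
*Moreover, $\|e_1\|\le d/2$. For exact data the conclusion holds for all $t$, with $z_t=0$, and also for complex $g$.*

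*Proof.* **Step 1: Linear terms.** To estimate $\|y\|_{(t)}$, it suffices to bound $|\langle y,\phi\rangle|$ for $\phi=(tT)^u\phi_0$, where $\|\phi_0\|\le1$ and $u\in\{0,\frac12\}$.

We have $\|S_t\|\le\eta t$, $\|TS_t\|\le1$ and $\|T^{1/2}S_t\|\le\sqrt{\eta t}$. Hence $\|S_t\phi\|\lesssim t$ and $\|BS_t\phi\|_2\lesssim\sqrt t$. Since $t\le\tau$,
$$|\langle z_t,\phi\rangle|=|\xi(BS_t\phi)|\lesssim\zeta\sqrt t .$$
Fix $C_1$ so that the stated bound on $z_t$ holds and $\|(I-\eta T)^{t-1}T^rg\|_{(t)}\le C_1\|g\|t^{-\rho}$.

**Step 2: Non-linear terms.** Unrolling (B.1) gives
$$\langle e_t-z_t,\phi\rangle=\langle(I-\eta T)^{t-1}e_1,\phi\rangle-\eta\sum_{j=1}^{t-1}N_j\big((I-\eta T)^{t-1-j}\phi\big),\tag{B.2}$$
where, with $\Delta_j=A'(a_j)-B$,
$$N_j(h)=\big[b(w_j,Bh)-(w_j,Bh)\big]+(w_j-Be_j,Bh)+b(w_j,\Delta_jh)-\xi(\Delta_jh).$$
Suppose that the conclusion holds for all $j<t$. The implied constants below do not depend on $D$, $K$ or $\tau$. Put
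$$E_j=2C_1D+(C_1+1)K(j/\tau)^{\rho+1/2}.$$
Then $\|e_j\|_{(j)}+\zeta\sqrt j\le E_jj^{-\rho}$. With Lemma A.1 this gives
$$|w_j|_\tau+\zeta\lesssim E_jj^{-\rho-1/2},\qquad\|w_j-Be_j\|_2\lesssim E_j^2j^{-2\rho-1/2},\qquad[e_j]_{1-\theta}\le E_jj^{-\rho+r_*-1/2}.$$

Let $i=t-j$ and $h=(I-\eta T)^{i-1}\phi$. Then
$$\|h\|\lesssim\sqrt t\,i^{-1/2},\qquad|Bh|_\tau\lesssim\sqrt t\,i^{-1},\qquad[h]_\theta\lesssim\sqrt t\,i^{-r_*-1/2}.$$
Lemma A.3 and the bound $\|(\Delta_jh)''\|_2\lesssim\|e_j\|\|h\|$ yield
$$|\Delta_jh|_\tau\lesssim E_jj^{-\rho}\sqrt t\,\Pi_j,\qquad\Pi_j=i^{-1}+j^{r_*-1/2}i^{-r_*-1/2}.$$
Admissibility implies $|b(v,\tilde v)|\le2|v|_\tau|\tilde v|_\tau$. Therefore
$$|N_j(h)|\lesssim\big(\tau^{-\rho}E_j+E_j^2j^{-\rho}\big)\,j^{-\rho-1/2}\sqrt t\,\Pi_j .$$
We have $E_j^2j^{-\rho/2}\le8C_1^2D^2+2(C_1+1)^2K^2\tau^{-\rho/2}$ and $\tau^{-\rho}\le\tau^{-\rho/2}j^{-\rho/2}$. If $\tau_0$ is large in terms of $K$ and $D$, the bracket is thus at most $9C_1^2D^2j^{-\rho/2}$. Consequently
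$$|N_j(h)|\lesssim D^2\sqrt t\,j^{-1/2-3\rho/2}\,\Pi_j .\tag{B.3}$$

**Step 3: Closing the induction.** We claim that
$$\sum_{j<t}j^{-1/2-3\rho/2}\,\Pi_j\lesssim t^{-\rho-1/2}.$$
The terms with $j\ge t/2$ contribute $\lesssim t^{-1/2-3\rho/2}(1+\log t)$. For $j<t/2$ we have $i\simeq t$. Since $\rho\le r_*\le\frac14$, these terms contribute
$$\lesssim t^{-1/2-3\rho/2}+t^{-r_*-1/2}\,t^{r_*-\rho}\sum_{j\ge1}j^{-1-\rho/2}.$$
This proves the claim.

Now (B.2) and (B.3) give $\|e_t-z_t\|_{(t)}\le(C_1D+C_2D^2)t^{-\rho}$, with $C_2$ independent of $D$ and $K$. For $t=1$ the sum in (B.2) is empty, so this includes the base case. Set
$$D=\min\{C_1/C_2,\ d/(4C_1)\}.$$
The bound on $e_t-z_t$ follows. Also $\|e_1\|\le d/2$, and $\|e_t\|\le d/2+C_1K\tau^{-\rho}\le d$ for large $\tau_0$.

Exact data are admissible for every $\tau$. For such data the argument uses only spectral bounds and Lemmas A.1–A.3, so it also applies to the bilinear extension of (B.1) to complex coefficients. ∎

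### B.2 Proof of Theorem 2

Given $K\ge1$, choose
$$\tau=\big\lfloor(K^2n/\sigma^2)^{1/(2\rho+5/4)}\big\rfloor\qquad\text{or}\qquad\tau=\big\lfloor(K/\delta)^{1/(\rho+1/2)}\big\rfloor\tag{B.4}$$
in the random or deterministic model, respectively. The corresponding noise level, $\sigma n^{-1/2}\tau^{1/8}$ or $\delta$, is then at most $\zeta$ and asymptotic to $\zeta$. Deterministic data are therefore $(\tau,K)$-admissible. Random data are admissible with high probability by Lemma D.1(i) and (ii).

Proposition B.2 gives
$$\|e_t\|_{(t)}\lesssim Kt^{-\rho}\qquad(t\le\tau).\tag{B.5}$$
Choosing $K$ so that $\tau\ge\kappa T_n$ for large $n$ proves Theorem 2. In the deterministic model, taking $K=1$ and $t=\tau$ gives $\operatorname{Err}(\delta)\lesssim\delta^{2\rho/(2\rho+1)}$. ∎

### B.3 Proof of Proposition 4

The constraint set contains $a^\dagger$ and lies in $\mathcal B_d$. A minimizer exists because $\mathcal H_1$ embeds compactly in $C[0,1]$. Let $e$ and $w$ refer to $\hat a$, and put $\tau=1/\lambda$ and $N^2=\|w\|_2^2+\lambda\|e\|^2$. By Lemma A.1, $|w|_\tau\lesssim N$. Comparing $\hat a$ with $a^\dagger$ gives
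$$b(w,w)+\lambda\|e\|^2\le2\xi(w)+2\lambda\langle e,e_1\rangle .$$
By Lemma D.1, with high probability the left side is at least $N^2/2$ and $|\xi(w)|\lesssim\sigma\lambda^{\bar r+1/2}N$. Also $\lambda|\langle e,e_1\rangle|\lesssim\lambda[e]_{2\bar r}\lesssim\lambda^{\bar r+1/2}N$. Hence $N\lesssim(1+\sigma)\lambda^{\bar r+1/2}$, and the claim follows from $\|e\|\le N/\sqrt\lambda$. ∎

## C Proofs of the Lower Bounds

Throughout this appendix $r\ge r_*$, so that $\rho=r_*$.

### C.1 The Drift Is Generically Non-Zero

Let $\bar a_j(g)$ denote the iterates for exact data. Define
$$\Psi(a)=\mu(a)\,\big(A(a)-U^\dagger,\gamma_a\big),\qquad\Phi(g)=\eta\sum_{j\ge1}\Psi(\bar a_j(g)).$$
Proposition B.2 and Lemmas A.1 and A.3 give
$$|\mu(\bar a_j)|\lesssim j^{-1/2},\qquad|\Psi(\bar a_j)|\lesssim j^{-1-r_*},\tag{C.1}$$
uniformly on the complex ball $\|g\|<D$. Let $\mathcal G$ be the set of real $g$ in this ball with $\Phi(g)\ne0$.

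**Lemma C.1.** *The set $\mathcal G$ is open and dense in the real ball $\{\|g\|<D\}$.*

*Proof.* Each map $g\mapsto\Psi(\bar a_j(g))$ is holomorphic. By (C.1), so is $\Phi$, and its Taylor coefficients may be computed term by term. In particular $\mathcal G$ is open.

Put $\Gamma h=(Bh,\gamma_{a^\dagger})$ and $P=I-\eta T$. We have
$$\Psi(a^\dagger+e)=\Lambda e\cdot\Gamma e+O(\|e\|^3),\qquad\bar a_j(\varepsilon g)=a^\dagger+\varepsilon P^{j-1}T^rg+O(\varepsilon^2).$$
The coefficient of $\varepsilon^2$ in $\Phi(\varepsilon g)$ is therefore
$$Q(g)=\eta\sum_{j\ge0}\Lambda(P^jT^rg)\,\Gamma(P^jT^rg).$$
The operator $T$ is compact and injective, so it has an orthonormal eigenbasis $(\phi_i)$ with eigenvalues $\lambda_i\in(0,1/\eta]$. If $T^rg=y_1\phi_i+y_2\phi_l$, the coefficient of $y_1y_2$ in $Q(g)$ is
$$\frac{\Lambda\phi_i\,\Gamma\phi_l+\Lambda\phi_l\,\Gamma\phi_i}{\lambda_i+\lambda_l-\eta\lambda_i\lambda_l}.$$

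Suppose that $\mathcal G$ is empty. Then all these numerators vanish, including those with $i=l$. Thus $\Lambda h\cdot\Gamma h=0$ for all $h\in\mathcal H_1$. A vector space is not the union of two proper subspaces, so $\Lambda=0$ or $\Gamma=0$. But $\Lambda\ne0$. Also $\Gamma\ne0$ by (A.4), because $\gamma_{a^\dagger}<0$ on $(0,s_0)$. Hence $\mathcal G$ contains some $g_1$.

For any real $g_0$ in the ball, the function $y\mapsto\Phi(g_0+y(g_1-g_0))$ is analytic near $[0,1]$ and non-zero at $y=1$. Its zeros are isolated, so $g_0$ lies in the closure of $\mathcal G$. ∎

### C.2 Early Iterates

**Proposition C.2.** *Let $g\in\mathcal G$ and $K\ge1$. There are $c,\tau_1>0$ such that, for $\tau\ge\tau_1$ and $(\tau,K)$-admissible data,*
$$\|e_t\|\ge ct^{-r_*},\qquad\|Be_t\|_2\ge ct^{-r_*-1/2}\qquad(1\le t\le\tau).$$

*Proof.* Constants may now depend on $g$ and $K$. By (B.5) and Lemmas A.1 and A.3,
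$$|w_j|_\tau+\zeta\lesssim j^{-r_*-1/2},\qquad|\mu(a_j)|\lesssim j^{-1/2}\qquad(j\le\tau).\tag{C.2}$$
On $\mathcal B_d$, the update map (B.1) differs by $O(\tau^{-r_*})$ from the exact-data update map, which is Lipschitz. Hence, for each fixed $j$,
$$\|a_j-\bar a_j\|\to0\quad\text{as }\tau\to\infty,\text{ uniformly over admissible data}.\tag{C.3}$$

**Step 1: Reconstruction error.** Let $\ell_1\in(0,\ell_0]$ and $J\in\mathbb N$ be parameters, and put $\ell=\ell_1t^{-1/(2k+4)}$. Since $2k+4>4$, we have $\tau\ge t\ge\ell^{-4}$ for large $t$. Set $I_j=\langle e_{j+1}-e_j,h_\ell\rangle$. By (B.1), (A.11) and (C.2),
$$|I_j|\lesssim j^{-r_*-1/2}\big(\ell^{k+1/2}+j^{-1/2}\big).$$
Since $\frac{k+1/2}{2k+4}=\frac12-r_*$, summation gives
$$\sum_{J\le j<t}|I_j|\lesssim\ell^{k+1/2}t^{1/2-r_*}+J^{-r_*}=\ell_1^{k+1/2}+J^{-r_*}.$$
For $j<J$, admissibility and (A.10)–(A.11) give
$$|I_j-\eta\Psi(a_j)|\lesssim\tau^{-r_*}+\ell^{1/2}.$$
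By Lemma A.4, $\langle e_1,h_\ell\rangle\to0$ as $t\to\infty$. Combining these facts with (C.1) and (C.3), we obtain
$$|\langle e_t,h_\ell\rangle-\Phi(g)|\le C\big(\ell_1^{k+1/2}+J^{-r_*}\big)+\varepsilon(t).$$
Here $C$ does not depend on $\ell_1$ or $J$. For fixed $\ell_1$ and $J$, we have $\varepsilon(t)\to0$ uniformly over $\tau\ge t$ and over admissible data.

Fix $\ell_1$ and $J$ so that the first term is at most $|\Phi(g)|/4$. Then, for some $t_1$,
$$|\langle e_t,h_\ell\rangle|\ge|\Phi(g)|/2\qquad(t_1\le t\le\tau).\tag{C.4}$$
As $\|h_\ell\|\lesssim\ell^{-3/2}$, this gives $\|e_t\|\gtrsim\ell^{3/2}\simeq t^{-r_*}$.

**Step 2: Prediction error.** By (B.5), $\|e_t\|\lesssim\ell^{3/2}$. Also
$$\|h_\ell-\omega^\dagger(s_0)\beta_\ell\|\lesssim\ell^{-1},\qquad\langle e_t,\beta_\ell\rangle=(e_t,\beta_\ell)-(e_t,\beta_\ell''),\qquad|(e_t,\beta_\ell)|\lesssim\|e_t\|.$$
After increasing $t_1$, (C.4) therefore implies $|(e_t,\beta_\ell'')|\gtrsim1$.

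The function $\beta_\ell''$ vanishes for $|x|\le\ell/2$. Hence $\|x^{-k}\beta_\ell''\|\lesssim\ell^{-k-7/2}$ and $\|x^{-k}\beta_\ell''\|_{L^1}\lesssim\ell^{-k-2}$. Put $Z=\ell^{-k-7/2}\|Be_t\|_2$. Substituting for $e_t$ from (A.3), integrating by parts and using Lemma A.2, we get
$$1\lesssim Z+\ell^{-k-2}\|e_t\|^\theta\|Be_t\|_2^{1-\theta}\lesssim Z+\ell^{3/2-(k+2)\theta}Z^{1-\theta}=Z+Z^{1-\theta}.$$
Thus $Z\gtrsim1$, that is, $\|Be_t\|_2\gtrsim\ell^{k+7/2}\simeq t^{-r_*-1/2}$.

**Step 3: The first iterates.** Applied to exact data, Step 1 shows that $\bar a_t\ne a^\dagger$ for all large $t$. Since $a^\dagger$ is a fixed point of the exact iteration, this holds for every $t$. The injectivity of $B$ and (C.3) now give both bounds for $t<t_1$, provided that $\tau_1$ is large. ∎

### C.3 Late Iterates

By time $\tau$ the iteration has fitted a definite amount of oscillatory noise. We show that a coefficient fitting the data equally well cannot be too close to $a^\dagger$.

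Fix $\varphi=\tilde\varphi''$, where $\tilde\varphi\in C_c^\infty(0,1)$ and $\|\varphi\|_2=1$. Divide $[s_0/3,2s_0/3]$ into $m=\lceil\tau^{1/4}\rceil$ equal intervals. Let $\varphi_1,\dots,\varphi_m$ be the $L^2$-normalized affine copies of $\varphi$ on these intervals, and let $V_\tau$ be their span. By (A.4) and scaling,
$$\text{every }v\in V_\tau\text{ equals }Bh\text{ for some }h\text{ with }\|h\|\lesssim\sqrt\tau\,\|v\|_2 .\tag{C.5}$$

**Proposition C.3.** *For all sufficiently large $K$ and $M$ there are $c,\tau_2>0$ with the following property. Let $\tau\ge\tau_2$ and $\|g\|<D$, let the data be $(\tau,K)$-admissible, and suppose that*

*(N1) $\xi(v)\ge\zeta/2$ for some $v\in V_\tau$ with $\|v\|_2=1$;*

*(N2) $|\xi(v)|\le M^{-1/8}\zeta\,|v|_{\tau/M}$ for all $v\in\mathcal H_2$.*

*Then every $a\in\mathcal D(A)$ with $\mathcal R(a)\le\mathcal R(a_\tau)$ satisfies $\|a-a^\dagger\|\ge c\tau^{-r_*}$.*

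*Proof.* The implied constants below do not depend on $K$ or $M$.

**Step 1: The risk at time $\tau$.** Write $S=S_\tau$ and $z=z_\tau$. Since $0\le TS\le I$, we have $\|Bz\|_2^2\le\langle S\psi,\psi\rangle=\xi(Bz)$. The inequality $(1-y)^{\tau-1}\le(1+(\tau-1)y)^{-1}$ on $[0,1]$ gives
$$S\ge\Big(T+\frac1{\eta(\tau-1)}\Big)^{-1}.$$
Take $v=Bh$ as in (N1) and (C.5). By the Cauchy–Schwarz inequality,
$$\frac{\zeta^2}4\le\langle\psi,h\rangle^2\le\langle S\psi,\psi\rangle\Big(\|Bh\|_2^2+\frac{\|h\|^2}{\eta(\tau-1)}\Big)\lesssim\langle S\psi,\psi\rangle .$$
Thus $\|Bz\|_2^2-2\xi(Bz)\le-4c_1\zeta^2$, where $c_1>0$ does not depend on $K$ or $M$.

Proposition B.2 and Lemma A.1 give
$$|Bz|_\tau\lesssim\zeta,\qquad|B(e_\tau-z)|_\tau\lesssim\zeta/K,\qquad|w_\tau-Be_\tau|_\tau\lesssim\|e_\tau\|\zeta\lesssim K\tau^{-r_*}\zeta .$$
For large $\tau$ it follows that $|w_\tau-Bz|_\tau\lesssim\zeta/K$. Hence
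$$\mathcal R(a_\tau)\le-4c_1\zeta^2+C(K^{-1}+\tau^{-r_*})\zeta^2\le-2c_1\zeta^2,\tag{C.6}$$
provided that $K$, and then $\tau$, are large.

**Step 2: The risk near $a^\dagger$.** If $a\notin\mathcal B_d$ there is nothing to prove. Otherwise put $N=|w|_{\tau/M}\ge|w|_\tau$, and assume $\tau^{-r_*}\le\frac12$. By admissibility, (N2) and $\|w''\|_2\lesssim\|e\|$,
$$\mathcal R(a)\ge\frac{N^2}2-\frac M\tau\|w''\|_2^2-2M^{-1/8}\zeta N\ge-2M^{-1/4}\zeta^2-\frac{CM}\tau\|e\|^2 .$$
Let $M$ be so large that $2M^{-1/4}\le c_1$. If $\mathcal R(a)\le\mathcal R(a_\tau)$, then (C.6) forces $\|e\|^2\gtrsim\tau\zeta^2/M=K^2\tau^{-2r_*}/M$. ∎

### C.4 Proofs of Theorems 3 and 6

The set $\mathcal G$ is open and dense by Lemma C.1, and the upper bounds were proved in Appendix B. Theorem 3(a) follows from Proposition C.2, with $K$ and $\tau$ chosen as in Section B.2. Theorem 6(a) follows from Propositions B.2 and C.2, since exact data are admissible for every $\tau$.

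For part (b) of both theorems, fix large $K$ and $M$, and choose $\tau$ by (B.4). We check (N1) and (N2) in each model.

In the random model, Lemma D.1(iii) gives (N1) with high probability, because $\sigma n^{-1/2}\tau^{1/8}/\zeta\to1$. Lemma D.1(ii), applied with $\tau/M$ in place of $\tau$, gives (N2).

In the deterministic model, take $U^\delta=U^\dagger+\delta\varphi_1$. Condition (N1) holds for small $\delta$, because $\delta/\zeta\to1$. Two integrations by parts give
$$|(\varphi_1,v)|\lesssim m^{-2}\|v''\|_2\le M^{-1/2}|v|_{\tau/M},$$
so (N2) holds when $M$ is large.

For $t\le\tau$, Proposition C.2 gives $\|e_t\|\gtrsim\tau^{-r_*}$. For $t>\tau$ with $a_t\in\mathcal D(A)$, Lemma A.5 gives $\mathcal R(a_t)\le\mathcal R(a_\tau)$, and Proposition C.3 gives the same lower bound. A final iterate outside $\mathcal D(A)$ has $\|e_t\|>d$. Hence $\inf_t\|e_t\|\gtrsim\tau^{-r_*}$. The stated exponents follow from (B.4) and
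$$\frac{r_*}{2r_*+5/4}=\frac3{5k+16},\qquad\frac{r_*}{r_*+1/2}=\frac3{2k+7}.\qquad∎$$

## D Probabilistic Bounds

**Lemma D.1.** *Let Assumption 2 hold, and let $\tau=\tau(n)\to\infty$.*

*(i) For $\alpha>0$, with probability at least $1-\tau^{2\alpha+1/2}/n$,*
$$|b(v,\tilde v)-(v,\tilde v)|\le\tau^{-\alpha}|v|_\tau|\tilde v|_\tau\qquad\text{for all }v,\tilde v\in\mathcal H_2 .$$

*(ii) With high probability, $|\xi(v)|\le\sigma n^{-1/2}\tau^{1/8}|v|_\tau$ for all $v\in\mathcal H_2$.*

*(iii) With high probability, $\xi(v)\ge\sigma(2n)^{-1/2}\tau^{1/8}$ for some $v\in V_\tau$ with $\|v\|_2=1$.*

*Proof.* Let $\varsigma_i(s)=\sqrt2\sin(\pi is)$ and $\omega_i=(1+\pi^4i^4/\tau)^{-1}$. For $v\in\mathcal H_2$,
$$|v|_\tau^2=\sum_i\frac{(v,\varsigma_i)^2}{\omega_i},\qquad\text{and}\qquad\sum_i\omega_i\le\int_0^\infty\frac{dy}{1+\pi^4y^4/\tau}\le\frac{\tau^{1/4}}2 .$$
By the Cauchy–Schwarz inequality, the square of the best constant in (i) is at most
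$$\sum_{i,l}\omega_i\omega_l\big(b(\varsigma_i,\varsigma_l)-(\varsigma_i,\varsigma_l)\big)^2 .$$
Its expectation is at most $4(\sum_i\omega_i)^2/n\le\tau^{1/2}/n$. Markov's inequality proves (i).

For the other two parts, consider an orthonormal system $(y_i)$ in $L^2$ and weights $\alpha_i\in[0,1]$ with $\sum_i\alpha_iy_i(s)^2\lesssim\tau^{1/4}$ for all $s$. The vectors $Z_j=\epsilon_j(\sqrt{\alpha_i}\,y_i(X_j))_i\in\ell^2$ are i.i.d. and centered, with covariance $\sigma^2\operatorname{diag}(\alpha_i)$. The random variable
$$W=\sum_i\alpha_i\xi(y_i)^2=\Big\|\frac1n\sum_jZ_j\Big\|_{\ell^2}^2$$
has mean $\sigma^2\sum_i\alpha_i/n$. Its variance satisfies
$$\operatorname{Var}W\le\frac{\mathbb E\|Z_1\|_{\ell^2}^4}{n^3}+\frac{2\sigma^4\sum_i\alpha_i^2}{n^2}=O\Big(\frac{\tau^{1/2}}{n^3}+\frac{\tau^{1/4}}{n^2}\Big)=o\Big(\frac{\tau^{1/2}}{n^2}\Big).$$
By Chebyshev's inequality, $|W-\mathbb EW|\le\sigma^2\tau^{1/4}/(2n)$ with high probability.

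Taking $y_i=\varsigma_i$ and $\alpha_i=\omega_i$ gives $W\le\sigma^2\tau^{1/4}/n$. Since $|\xi(v)|\le\sqrt W\,|v|_\tau$, this proves (ii).

Finally, take $y_i=\varphi_i$ and $\alpha_i=1$ for $i\le m$. These functions have disjoint supports, so $\sum_i\varphi_i^2\lesssim m\lesssim\tau^{1/4}$. We obtain $W\ge\sigma^2\tau^{1/4}/(2n)$. Since $\sqrt W$ is the maximum of $\xi$ on the $L^2$ unit sphere of $V_\tau$, this proves (iii). ∎
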